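# The exact dimension-free smoothness threshold for single-solution estimates of the maximal value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Ye and Zhang showed that, under constraint qualifications, a limiting subgradient of the maximal value function of a $C^2$ concave program can be expressed through one solution, with no convex hull. We determine how far the smoothness can be lowered uniformly in the dimension of the parameter. Let the data be Lipschitz in a parameter from a Hilbert space, and let their gradients in the finite-dimensional decision variable have modulus of continuity $\omega$. Assume restricted sup-compactness and bounded multipliers, and take limits of subgradients in norm. Then the single-solution estimate holds for all such concave programs if and only if
$$\liminf_{r\downarrow0}\frac{\log(\omega(r)/r)}{\sqrt{\log(1/r)}}=0 .$$
Sufficiency holds in particular in every $\mathbb R^n$. Necessity is proved in $\ell_2$, and not in a fixed finite dimension. Finite sections of the example give a sharp lower bound for $C^2$ minimax problems that are 1-Lipschitz in the outer variable and strongly concave with condition number $\kappa$ in the inner one. For small $\sigma$ and $\kappa\ge1/\sigma$, the radius on which one inner point certifies $\sigma$-stationarity is $\exp(-\Theta(\sigma^{-2}\log^2\kappa))$ in the worst case over all dimensions.

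## 1 Introduction

Optimality conditions for minimax and robust optimization rest on subdifferential estimates for a value function. We study the problem
$$(P_x)\qquad \max_{y\in\mathbb R^m}\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,$$
where $x$ lies in a real Hilbert space $H$, and $-f,g_1,\dots,g_q$ are convex in $y$. Its optimal value is $V(x)$, its solution set is $\mathcal S(x)$, and its Lagrangian is $\mathcal L=f-\lambda^\top g$. By convexity, all solutions have the same set $\Sigma(x)$ of Karush–Kuhn–Tucker (KKT) multipliers.

For a minimal value function, each limiting subgradient comes from one subgradient at one solution (Rockafellar and Wets [14, Theorem 10.13]). The corresponding statement for $V$ is
$$\partial V(\bar x)\subseteq\bigcup_{y\in\mathcal S(\bar x),\ \lambda\in\Sigma(\bar x)}\{\xi:(\xi,0)\in\partial\mathcal L(\bar x,y,\lambda)\},\tag{1.1}$$
where $\partial\mathcal L$ is taken in $(x,y)$.

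The general estimates for suprema are weaker than (1.1), because they involve convex combinations (Clarke [6, Theorem 2.8.2], Mordukhovich and Nghia [10], Pérez-Aros [12]). For concave inner problems, Boţ and Böhm [5] assume weak convexity in $x$, while Shi and Luo [15] treat Lipschitz data by smoothing. Recent results for minimal value functions include those of Bolte et al. [3] and Mao and Ye [9].

The closest work is that of Guo et al. [8, Theorem 3.3], who removed the convex hull for $C^2$ data in $\mathbb R^n$ by Wolfe duality. Their estimate carries an extra term $\nabla^2_{xy}\mathcal L\,u$ and requires a constraint qualification (CQ) for the dual system.

How much smoothness does the removal of the convex hull need? Formula (1.1) makes sense for Lipschitz data, but it fails for $f(x,y)=-|x-y|$, where $V\equiv0$ and $\partial f(0,0)=\{\pm(1,-1)\}$. We therefore keep the data merely Lipschitz in $x$, and measure their smoothness in $y$ by a modulus of continuity $\omega$ of the $y$-gradients. Put
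$$\beta(\omega):=\liminf_{r\downarrow0}\frac{\log(\omega(r)/r)}{\sqrt{\log(1/r)}}.$$
Thus $\beta=0$ for Lipschitz and log-Lipschitz gradients, and $\beta=b$ for $\omega(r)=r\exp(b\sqrt{\log(1/r)})$. Our results are as follows.

- **Upper estimate.** If $\beta(\omega)=0$, then (1.1) holds under restricted sup-compactness and bounded multipliers. For finite $\beta(\omega)$, the estimate for Fréchet subgradients holds up to an error $5L\beta(\omega)$, where $L$ is a Lipschitz constant of $\mathcal L$ in $x$ (Theorem 3.1).
- **Matching example.** If $\beta(\omega)>0$, there is an unconstrained, strongly concave problem with $H=\ell_2$ and $m=1$ for which $V$ attains its minimum, while every Fréchet subgradient of every $f(\cdot,y)$ has norm at least a constant times $\min\{\beta(\omega),1\}$ (Theorems 3.2 and 3.3).
- **Lower bound for smooth problems.** For finite-dimensional, strongly concave $C^2$ problems, we find the radius on which the single-solution optimality condition remains approximately valid, in the worst case over all dimensions. The upper and lower bounds agree up to the constant in the exponent (Theorem 4.2).

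Limits of subgradients are always taken in norm. In $\mathbb R^n$ this gives the usual limiting subdifferential. The example does not refute (1.1) for the larger subdifferential defined by weak limits, and it does not determine the threshold in a fixed finite dimension.

Section 2 collects preliminaries. Section 3 contains the upper estimate and the example, Section 4 treats minimax problems, and Section 5 closes with what remains open.

## 2 Preliminaries and preliminary results

### 2.1 Basic notation

We write $\mathcal B_R(x)$ for a closed ball and $\mathbb B$ for the closed unit ball. A function is $\mu$-strongly concave if adding $\frac\mu2\|\cdot\|^2$ leaves it concave. A *modulus* is a nondecreasing function $\omega$ on $(0,1]$ with $\omega(0+)=0$ and $\omega(r)\ge r$. Logarithms are natural.

### 2.2 Variational analysis

The Fréchet subdifferential $\widehat\partial u(x)$ consists of the $\zeta$ with $u(z)\ge u(x)+\langle\zeta,z-x\rangle+o(\|z-x\|)$. The set $\partial u(x)$ consists of the norm limits of $\zeta^k\in\widehat\partial u(x^k)$ with $x^k\to x$ and $u(x^k)\to u(x)$. We call $x$ *$(\sigma,R)$-stationary* for $u$ if $u\ge u(x)-\sigma R$ on $\mathcal B_R(x)$.

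**Lemma 2.1** (decrease principle; Clarke et al. [7, Chapter 3, Theorem 2.8]). *Let $u:H\to\mathbb R$ be continuous. If all Fréchet subgradients of $u$ on $\mathcal B_R(x)$ have norm at least $\sigma$, then $\inf_{\mathcal B_R(x)}u\le u(x)-\sigma R$.*

**Lemma 2.2.** *Let $Y\subset\mathbb R^m$ be compact and convex. Let $\varphi(\cdot,y)$ be $L$-Lipschitz for $y\in Y$, and let each $\varphi(x,\cdot)$ be concave and differentiable.*

*(i) If each $\varphi(x,\cdot)$ is $\mu$-strongly concave, its maximizer $y(x)$ over $Y$ satisfies $\mu\|y(x)-y(z)\|^2\le2L\|x-z\|$.*

*(ii) If $\mathcal B_r(y)\subseteq Y$ and $\|\nabla_y\varphi(z,y')-\nabla_y\varphi(z,y)\|\le Mr$ on this ball, then*
$$\|\nabla_y\varphi(z,y)-\nabla_y\varphi(x,y)\|\le Mr+2L\|z-x\|/r .$$

**Proof.** For (i), add $\varphi(x,y(x))-\varphi(x,y(z))\ge\frac\mu2\|y(x)-y(z)\|^2$ to the same inequality with $x$ and $z$ exchanged. For (ii), every unit vector $e$ satisfies
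$$r\nabla_y\varphi(z,y)^\top e\le\varphi(z,y+re)-\varphi(z,y)+Mr^2\le r\nabla_y\varphi(x,y)^\top e+2L\|z-x\|+Mr^2 .\qquad\blacksquare$$

### 2.3 Assumptions and constraint qualifications

We use three conditions at a reference point $\bar x$.

- **(A1)** For $x$ in an open neighborhood $U$ of $\bar x$, the functions $-f(x,\cdot)$ and $g_i(x,\cdot)$ are convex and differentiable. For each ball $B\subset\mathbb R^m$, the data are Lipschitz on $U\times B$, and their $y$-gradients have modulus $C_B\,\omega$ on $B$, uniformly in $x\in U$.
- **(A2)** (Restricted sup-compactness [8, Definition 3.2].) $V(\bar x)$ is finite, and there are $\epsilon_0>0$ and a closed ball $\Omega$ that meets $\mathcal S(x)$ whenever $x$ is near $\bar x$ and $V(x)>V(\bar x)-\epsilon_0$.
- **(A3)** (Bounded multipliers.) If $x^k\to\bar x$ and $y^k\in\mathcal S(x^k)$ converges to a point of $\mathcal S(\bar x)$, then a subsequence admits a bounded choice of $\lambda^k\in\Sigma(x^k)$.

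In the setting of [8], condition (A3) follows from a stable parametric CQ at all solutions.

Under (A1), Lemma 2.2(ii) shows that the $y$-gradients are jointly continuous. Hence
$$\zeta\in\widehat\partial_x\mathcal L(x,y,\lambda)\iff(\zeta,\nabla_y\mathcal L(x,y,\lambda))\in\widehat\partial\mathcal L(x,y,\lambda).\tag{2.1}$$
Continuity of the data also gives
$$x^k\to\bar x,\quad\liminf V(x^k)\ge V(\bar x),\quad\mathcal S(x^k)\ni y^k\to y\quad\Longrightarrow\quad y\in\mathcal S(\bar x).\tag{2.2}$$

## 3 The subdifferential of the maximal value function

### 3.1 The case when $\beta(\omega)$ is finite: upper estimates

We measure the squared slope of $u$ at scale $t$ by
$$D_t(u,x):=\frac2t\sup_z\Big\{u(x)-u(z)-\frac{\|z-x\|^2}{2t}\Big\}\ge0,$$
a quantity familiar from minimizing movements [2].

The plan is to freeze the inner solution by accumulating quadratic penalties, as in Borwein and Preiss [4] and Allen-Zhu [1]. Multiplying the strong concavity by $1+\gamma$ perturbs the value function to order $\gamma$. With a suitably centered penalty, however, the squared slope grows on average only by order $\gamma^2$. The averaging over a binary tree is in the spirit of Pisier [13].

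**Proposition 3.1.** *Let $\varphi$ and $Y\neq\emptyset$ be as in Lemma 2.2(i), with $L>0$, and put $\Phi=\max_{y\in Y}\varphi(\cdot,y)$. Let $t,\gamma,\sigma>0$ and $k\in\mathbb N$ satisfy*
$$2D_t(\Phi,\bar x)+4k\gamma^2L^2\le\sigma^2,\tag{3.1}$$
*and put $R=2^{-k}t\sigma$. Then there are $x\in\mathcal B_{2Lt}(\bar x)$ and $y\in Y$ such that, for all $z\in\mathcal B_R(x)$,*
$$\varphi(x,y)-\varphi(z,y)\le\sigma R+\frac{\|\nabla_y\varphi(z,y)-\nabla_y\varphi(x,y)\|^2}{2\mu(1+\gamma)^{k/2}}.\tag{3.2}$$

**Proof.** Put $\eta=\gamma L$. A *state* is a triple $(\psi,x,s)$, where $\psi$ is $\varphi$ minus a convex quadratic function of $y$, and $\psi$ is $\nu$-strongly concave. Its *energy* is $D_s(u,x)$, where $u=\max_Y\psi$. We give each state two successors.

Choose $x_1$ such that
$$u(x)-u(x_1)-\frac{\|x_1-x\|^2}{s}\ge\max\Big\{0,\ \frac s4D_{s/2}(u,x)-\frac s2\eta^2\Big\}.\tag{3.3}$$
Then $\|x_1-x\|\le Ls$. Let $x_2=2x_1-x$, let $y_2$ maximize $\psi(x_2,\cdot)$ over $Y$, and put
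$$\psi'=\psi-\tfrac{\gamma\nu}2\|y-y_2\|^2,\qquad v=\max_Y\psi'.$$
The function $\psi'$ is $(1+\gamma)\nu$-strongly concave. Evaluating it at the maximizer of $\psi(z,\cdot)$ and using Lemma 2.2(i), we get
$$u(z)-\eta\|z-x_2\|\le v(z)\le u(z).$$
Therefore
$$v(z)\ge u(x)-\frac s2\big(D_s(u,x)+\eta^2\big)-\frac{\|z-x\|^2+\|z-x_2\|^2}{2s}.$$
By the parallelogram law, the last fraction equals $(\|z-x_1\|^2+\|x_1-x\|^2)/s$. Together with $v(x_1)\le u(x_1)$ and (3.3), this gives
$$\tfrac12\big(D_{s/2}(v,x_1)+D_{s/2}(u,x)\big)\le D_s(u,x)+2\eta^2.\tag{3.4}$$
The two successors are $(\psi',x_1,s/2)$ and $(\psi,x,s/2)$.

Start from $(\varphi,\bar x,t)$ with $\nu=\mu$. By (3.4), the $2^k$ states of generation $k$ have mean energy at most $D_t(\Phi,\bar x)+2k\eta^2$. At least half of them were penalized at least $k/2$ times. Since energies are nonnegative, one of these states has energy at most $\sigma^2$. It satisfies $\nu\ge\mu(1+\gamma)^{k/2}$, $\|x-\bar x\|\le2Lt$, and $u(x)-u(z)\le\sigma R$ on $\mathcal B_R(x)$.

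For this state, let $y$ maximize $\psi(x,\cdot)$ over $Y$. Then $\nabla_y\psi(x,y)^\top(y'-y)\le0$ for $y'\in Y$, so strong concavity yields
$$u(z)\le\psi(z,y)+\|\nabla_y\psi(z,y)-\nabla_y\psi(x,y)\|^2/(2\nu).$$
Since $\psi-\varphi$ does not depend on $x$, (3.2) follows. $\blacksquare$

**Theorem 3.1.** *Assume (A1), (A2) and $\beta(\omega)<\infty$.*

*(i) Let $\lambda\in\Sigma(\bar x)$, and let $\mathcal L(\cdot,y,\lambda)$ be $L$-Lipschitz on $U$ for all $y\in\Omega+\mathbb B$, with $L>0$. For each $\xi\in\widehat\partial V(\bar x)$ and $\delta>0$ there are $x$, $y$ and $\zeta\in\widehat\partial_x\mathcal L(x,y,\lambda)$ with*
$$\|x-\bar x\|\le\delta,\qquad\operatorname{dist}(y,\mathcal S(\bar x)\cap\Omega)\le\delta,\qquad\|\zeta-\xi\|\le5L\beta(\omega)+\delta.$$

*(ii) If $\beta(\omega)=0$, then for each $\xi\in\widehat\partial V(\bar x)$ and $\lambda\in\Sigma(\bar x)$ there is $y\in\mathcal S(\bar x)$ with $(\xi,0)\in\partial\mathcal L(\bar x,y,\lambda)$.*

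*(iii) If $\beta(\omega)=0$ and (A3) holds, then (1.1) holds.*

**Proof.** (i) Put
$$Y=\{y\in\Omega:\operatorname{dist}(y,\mathcal S(\bar x)\cap\Omega)\le\delta\},\qquad\Psi=\max_{y\in Y}\mathcal L(\cdot,y,\lambda).$$
Then $\Psi(\bar x)=V(\bar x)$. Since $V$ has a Fréchet subgradient at $\bar x$, it is lower semicontinuous there. By (A2) and (2.2), $Y$ meets $\mathcal S(x)$ for all $x$ near $\bar x$, so $\Psi\ge V$ near $\bar x$. Hence $\xi\in\widehat\partial\Psi(\bar x)$ and $\|\xi\|\le L$.

Choose $\rho\in(0,\delta]$ such that $\mathcal B_\rho(\bar x)\subset U$ and, on this ball,
$$\Psi(x)\ge\Psi(\bar x)+\langle\xi,x-\bar x\rangle-\delta\|x-\bar x\|.$$
Let $P$ be the projection onto the ball. Put $t=\rho/(8L)$, and take $\mu>0$ with $\mu\|y\|^2\le t\delta^2$ on $Y$. The function
$$\varphi(x,y)=\mathcal L(Px,y,\lambda)-\langle\xi,Px-\bar x\rangle-\tfrac\mu2\|y\|^2$$
is $2L$-Lipschitz in $x$ for $y\in\Omega+\mathbb B$. Its maximum over $Y$ satisfies $\Phi(z)\ge\Phi(\bar x)-\delta\|z-\bar x\|-t\delta^2/2$. Thus $D_t(\Phi,\bar x)\le2\delta^2$.

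Fix $\beta'>\beta(\omega)$ and put $\sigma=2\delta+5L\beta'$. Along some sequence $r\downarrow0$, the gradient $\nabla_y\varphi(x,\cdot)$ varies by at most $Mr$ over distance $r$ in $\Omega+\mathbb B$, where
$$M=C\exp\big(\beta'\sqrt{\log(1/r)}\big)$$
and $C$ does not depend on $r$. Choose $k$ so that $R=2^{-k}t\sigma$ lies in $(Mr^2/2,Mr^2]$, and put $\gamma=5\beta'/(4\sqrt k)$. Then (3.1) holds with $2L$ in place of $L$.

As $r\downarrow0$ we have $k\sim(2/\log2)\log(1/r)$ and $\frac k2\log(1+\gamma)\sim\frac58\beta'\sqrt k$. Because $\frac58\sqrt{2/\log2}>1$, it follows that $M(1+\gamma)^{-k/2}\to0$. By Lemma 2.2(ii), the numerator in (3.2) is at most $2(1+4L)^2MR$.

For small $r$, Proposition 3.1 therefore gives $y\in Y$ and a $(\sigma+\delta,R)$-stationary point of $\varphi(\cdot,y)$ in $\mathcal B_{\rho/2}(\bar x)$, with $R<\rho/2$. Lemma 2.1 yields a subgradient $\zeta$ of the required kind with $\|\zeta-\xi\|\le5L\beta'+4\delta$. Since $\beta'$ and $\delta$ are arbitrary, (i) follows.

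(ii) Let $\delta\downarrow0$ in (i), and pass to a subsequence along which $y$ converges. Then use (2.1) and the fact that $\nabla_y\mathcal L(\bar x,\cdot,\lambda)=0$ on $\mathcal S(\bar x)$.

(iii) Let $x^k\to\bar x$, $V(x^k)\to V(\bar x)$ and $\widehat\partial V(x^k)\ni\xi^k\to\xi$. For large $k$, (A1) and (A2) hold at $x^k$ with the same $\Omega$. By (2.2) and (A3), a subsequence has multipliers $\lambda^k\in\Sigma(x^k)$ converging to some $\lambda$. Passing to the limit in the KKT system gives $\lambda\in\Sigma(\bar x)$.

Part (i) at $x^k$ gives $\zeta^k\in\widehat\partial_x\mathcal L(\tilde x^k,y^k,\lambda^k)$ with $\tilde x^k\to\bar x$ and $\zeta^k\to\xi$. By (2.2), we may assume $y^k\to y\in\mathcal S(\bar x)$. The Lipschitz constant of $(\lambda^k-\lambda)^\top g(\cdot,y^k)$ tends to zero. So $\tilde x^k$ is $(\sigma_k,R_k)$-stationary for $\mathcal L(\cdot,y^k,\lambda)-\langle\zeta^k,\cdot\rangle$, for some $\sigma_k,R_k\to0$. Lemma 2.1 and (2.1) now give $(\xi,0)\in\partial\mathcal L(\bar x,y,\lambda)$. $\blacksquare$

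For $C^2$ data in $\mathbb R^n$, part (iii) shows that the limiting estimate of [8, Theorem 3.3] holds with $u=0$ and without a CQ for the dual system.

### 3.2 The case when $\beta(\omega)$ is positive: a matching example

Write $x=(x_0,x_1,\dots)\in\ell_2$.

**Theorem 3.2.** *There are absolute constants $C\ge1$ and $c_0>0$ with the following property. For each $c\in(0,c_0]$ there is a $C$-Lipschitz function $h$ on $\ell_2\times\mathbb R$, vanishing for $|y-x_0|\ge C$, such that $f(x,y)=-\frac12(y-x_0)^2+h(x,y)$ satisfies:*

*(a) each $f(x,\cdot)$ is differentiable and $\frac14$-strongly concave, and*
$$|f_y(x,y)-f_y(x,y')|\le Cr\exp\big(Cc\sqrt{\log(1/r)}\big)\quad\text{for }|y-y'|\le r\le1;$$

*(b) $V=\max_yf(\cdot,y)$ satisfies $V\ge0=V(0)=f(0,0)$;*

*(c) $\|\zeta\|\ge c/C$ for every $(x,y)$ and every $\zeta\in\widehat\partial_xf(x,y)$.*

We superpose oscillations at geometrically decreasing scales, in the manner of Nash [11]. The coordinate $x_k$ shifts the top of a parabola at scale $\varepsilon^{k-1}$, and pushing the top away from $y$ lowers $f(\cdot,y)$. When a shift reaches the end of its range, a convex wall $W_k$ makes the earlier coordinates effective instead. A wall costs curvature in proportion to $W_k''$ and contributes squared slope in proportion to $(W_k')^2$. Inequality (3.6) below balances the two.

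**Lemma 3.1.** *Let $A_k=64\sqrt k$. There are odd $C^2$ functions $w_k$ such that*
$$0<w_k'(s)\le1+2|s|,\qquad|w_k''|\le2,\qquad|w_k(s)|\le|s|\,w_k'(s),\qquad w_k(\tfrac34)\ge\tfrac1{32},\tag{3.5}$$
$$w_k'\le4A_kw_k^2+16/A_k.\tag{3.6}$$

**Proof.** Let $\phi(t)=1/(1-t)$ for $t\le0$ and $\phi(t)=1+t+t^2$ for $t\ge0$. Then $0<\phi'\le\phi^2$, and $\phi''$ is nondecreasing with values in $(0,2]$. With $A=A_k$ and $d=A^{-1/3}$, put
$$v(s)=d^2\phi\big((s-\tfrac12)/d\big),\qquad w_k(s)=v(s)-v(-s).$$
We have $v'\le Av^2$. For $s\ge0$ we also have $v(-s)\le2/A$ and $0\le w_k''(s)\le2$. Hence
$$w_k'(s)\le2v'(s)\le2A\big(w_k(s)+2/A\big)^2\qquad(s\ge0),$$
which gives (3.6) and $w_k'(0)\le1$. Convexity on $[0,\infty)$ gives the third inequality in (3.5). Finally, $w_k(\frac34)\ge\frac1{16}-\frac2A\ge\frac1{32}$. $\blacksquare$

Put $W_k(s)=\int_0^sw_k\ge0$. Fix $\Lambda\ge4$ and a smooth even function $\chi:\mathbb R\to[0,1]$ such that
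$$\chi=1\text{ on }[-2,2],\qquad\chi=0\text{ off }(-\Lambda,\Lambda),\qquad|\chi'|\le\tfrac1{100},\qquad(\Lambda+1)|\chi''|\le\tfrac1{100}.$$
A large dilation of any standard cutoff will do. Let $\varepsilon>0$ be a sufficiently small absolute constant. The constants in $O(\cdot)$ are absolute and do not depend on $\varepsilon$.

Given $\theta_1,\dots,\theta_n\in[-1,1]$, define $C^2$ functions on $\mathbb R\times[0,\varepsilon^2]$ by $G_{n+1}(s,a)=-s^2/2$ and, for $k=n,\dots,1$,
$$G_k(s,a)=a\chi(s)W_k(s)+\varepsilon^2G_{k+1}(s^+,a^+),\tag{3.7}$$
where
$$s^+=\Gamma/\varepsilon,\qquad\Gamma=s+\chi(s)\big(4aw_k(s)-\theta_k\big),\qquad a^+=\frac a{1+w_k(s)^2}.\tag{3.8}$$
By induction, $G_k=-s^2/2$ for $|s|\ge\Lambda$.

In the next lemma, $G=G_k$, $M=-G_{ss}$, $w=w_k(s)$ and $b=aw_k'(s)$. A superscript $+$ refers to $G_{k+1}$ at $(s^+,a^+)$.

**Lemma 3.2.** *There is an absolute constant $K$ such that, for $|s|\le\Lambda$,*
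$$|G_s|\le2\Lambda,\qquad M\ge\frac14+\frac{|G_s|}{8\Lambda},\qquad|G_a|\le K,\qquad|G_{sa}|,\,|G_{aa}|\le KM.\tag{3.9}$$
*Moreover, for $k\le n$ the following hold.*

*(i) If $|s|\ge2$, then $|s^+|\ge\Lambda$ and $|G_s|\ge\frac12$. If $|s^+|\ge\Lambda$, then $M\le2$.*

*(ii) If $|s|<2$, then $G_s=(1+O(\varepsilon^2))aw+\varepsilon(1+4b)G_s^+$.*

*(iii) If $|s^+|<\Lambda$, then $M\le M^+\big(1+O(b+a|G_s^+|)\big)$.*

**Proof.** We use downward induction on $k$. The case $k=n+1$ is clear, and so is the range $|s|\ge\Lambda$. If $|s|\ge2$, then $|\Gamma|\ge1$, and so $|s^+|\ge\Lambda$.

Suppose first that $|s^+|\ge\Lambda$. Then $G$ agrees to second order with $a\chi W_k-\Gamma^2/2$. At $a=0$ we have $|\Gamma|\le\Lambda+1$, $|\Gamma_s-1|\le\frac1{100}$ and $|\Gamma\Gamma_{ss}|\le\frac1{100}$. A general $a$ changes these quantities by $O(\varepsilon^2)$. Hence $G_s=-\Gamma\Gamma_s+O(\varepsilon^2)$ and $0.9\le M\le1.1$. This proves (i), and it proves (3.9) with an absolute constant $K$. We take $K\ge2000$.

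For $|s|<2$, (3.5) gives $|w|\le6$ and $|aw|\le2b$. Also,
$$a_s^+=O(|aw|),\qquad a^+_{ss}=O(b),\qquad a^+_a,\,a^+_{sa}=O(1),\qquad a_{aa}^+=0.$$
Differentiating (3.7) gives $G_s=aw+\varepsilon(1+4b)G_s^++\varepsilon^2G_a^+a_s^+$, which is (ii).

Now suppose that $|s^+|<\Lambda$, so that $|s|<2$. The chain rule and (3.9) for $G_{k+1}$ give
$$M=(1+4b)^2M^+-b-4\varepsilon aw_k''G_s^++O(\varepsilon bM^+),\qquad G_a=W_k+O(\varepsilon),$$
$$G_{sa}=w-4w(1+4b)M^++O(\varepsilon M^+),\qquad G_{aa}=-16w^2M^++O(\varepsilon M^+).$$
Since $M^+\ge\frac14$, the first identity gives (iii) and
$$M\ge M^++\tfrac34b-8\varepsilon a|G_s^+|\ge\tfrac12M^+.$$
By (ii), $|G_s|\le3b+2\varepsilon|G_s^+|\le2\Lambda$. Combining these two estimates,
$$M-\frac{|G_s|}{8\Lambda}\ge M^+-\frac{|G_s^+|}{8\Lambda}\ge\frac14.$$
The remaining bounds in (3.9) follow from $|w|\le6$, $W_k\le12$ and $M^+\le2M$. $\blacksquare$

Let $\tau$ be the 4-periodic function with $\tau(t)=t$ on $[-1,1]$ and $\tau(t)=2-t$ on $[1,3]$. For $0<c\le c_0:=\varepsilon^2$, put
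$$\theta_k=\tau(x_k/\varepsilon^{2k-2}),\qquad f_n(x,y)=G_1(y-x_0,c).$$
Starting from $(s_1,a_1)=(y-x_0,c)$, the maps (3.8) generate a sequence $(s_k,a_k)$ that does not depend on $n$. We have
$$f_n=\sum_{k=1}^n\varepsilon^{2k-2}a_k\chi(s_k)W_k(s_k)-\tfrac12\varepsilon^{2n}s_{n+1}^2.\tag{3.10}$$
The difference $f_{n+1}-f_n$ is $O(\varepsilon^{2n})$, and it vanishes where $|s_{n+1}|\ge\Lambda$. So $f_n$ converges uniformly to a function $f$, and
$$|f-f_n|=O(\varepsilon^{2n}).\tag{3.11}$$
The *depth* $N=N(x,y)$ is the least $k\ge1$ with $|s_{k+1}|\ge\Lambda$, or $\infty$ if there is none. By Lemma 3.2(i), $|s_k|<2$ for $k<N$.

**Lemma 3.3.** *The functions $f_n+\frac12(y-x_0)^2$ are $O(1)$-Lipschitz. With $J=\min\{N,n+1\}$,*
$$\tfrac14\le-\partial_y^2f_n\le2\exp\big(O(c\sqrt J)\big).\tag{3.12}$$

**Proof.** We may assume $|s_1|\le\Lambda$. Write $w_k$ for $w_k(s_k)$, and put $b_k=a_kw_k'(s_k)$ and $p_k=\partial_sG_k(s_k,a_k)$. By (3.7),
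$$\frac{\partial f_n}{\partial y}=-\frac{\partial f_n}{\partial x_0}=p_1,\qquad\varepsilon^{2-2k}\frac{\partial f_n}{\partial\theta_k}=-\varepsilon\chi(s_k)p_{k+1}.\tag{3.13}$$

For $k<J$ we have $a_kw_k^2\le37(a_k-a_{k+1})$. Summing and using (3.6), we obtain
$$\sum_{k<J}a_kw_k^2\le37c,\qquad\sum_{k<J}b_k\le148A_Jc+16c\sum_{k<J}A_k^{-1}=O(c\sqrt J).$$
Lemma 3.2 gives $|p_J|\le2\Lambda$, and $|p_k|\le2a_k|w_k|+2\varepsilon|p_{k+1}|$ for $k<J$. Since $a_k|w_k|\le2b_k$, it follows that
$$\sum_{k\le J}p_k^2=O(1),\qquad\sum_{k\le J}|p_k|=O(1+c\sqrt J).$$

The last expression in (3.13) equals $\chi\Gamma=O(1)$ for $k=N$, and it vanishes for $k>N$. So the gradient is $O(1)$ off the hyperplanes where $\tau$ has a corner, which proves the Lipschitz bound.

The lower bound in (3.12) is contained in (3.9). For the upper bound, multiply the inequalities of Lemma 3.2(iii) over $k<J$, and use $M\le2$ at level $J$. $\blacksquare$

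**Proof of Theorem 3.2.** The Lipschitz bound passes to the limit.

(a) Fix $x$ and let $I_k=\{y:|s_k|<\Lambda\}$. These sets decrease with $k$. With a dot denoting $d/dy$, we claim that on $I_k$
$$\dot s_k\ge(2\varepsilon)^{1-k},\qquad|\dot a_k|\le\varepsilon\dot s_k.$$
This is clear for $k=1$. The inductive step is
$$\varepsilon\dot s_{k+1}=\Gamma_s\dot s_k+\Gamma_a\dot a_k\ge\tfrac12\dot s_k,\qquad|\dot a_{k+1}|\le|\dot a_k|+O(c)\dot s_k\le\tfrac12\dot s_k.$$
So each $I_k$ is an interval of length at most $2\Lambda(2\varepsilon)^{k-1}$. For $k\ge2$, it contains all points of depth at least $k$.

Let $k_0=\lceil\log(1/r)\rceil+1$. By (3.12), the integral of $|\partial_y^2f_n|$ over an interval of length $r$ is at most
$$2re^{O(c\sqrt{k_0})}+\sum_{k>k_0}4\Lambda(2\varepsilon)^{k-1}e^{O(c\sqrt k)}=O(r)\exp\big(O(c)\sqrt{\log(1/r)}\big).$$
This bound does not depend on $n$. By the Arzelà–Ascoli theorem it passes to $f$, as does strong concavity.

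(b) For each $x$, continuity gives a $y$ with $s_{n+1}=0$, and there $f_n\ge0$ by (3.10). Hence $V\ge0$. The function $f(0,\cdot)$ is even and concave, and it vanishes at $0$.

(c) Let $\zeta\in\widehat\partial_xf(x,y)$.

*Infinite depth.* Here $f=\sum_j\varepsilon^{2j-2}a_jW_j(s_j)$. Fix $k$. Change $x_k$ by at most $2\varepsilon^{2k-2}$ so that $|\theta_k|=1$ and $\theta_ks_k\le0$. The pairs $(s_j,a_j)$ with $j\le k$ do not change, and now $\varepsilon|s_{k+1}|\ge1$. By (3.10), $f$ drops by at least $\frac12\varepsilon^{2k-2}$. Letting $k\to\infty$ gives $\|\zeta\|\ge\frac14$.

*Finite depth.* Here $f=f_{N+1}$ near $(x,y)$, and we use (3.13) with $n=N+1$. Suppose that $\|\zeta\|\le\delta\varepsilon c$, where $\delta=\frac1{200}$. Let $i\ge1$ be the least index such that $|\theta_i|=1$ or $i=N$. Then $f$ is differentiable in $x_0,\dots,x_{i-1}$, and (3.13) gives
$$p_1^2+\dots+p_i^2\le\delta^2c^2.\tag{3.14}$$
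By Lemma 3.2(i), $|s_i|<2$. By Lemma 3.2(ii), $p_{i+1}=O(c/\varepsilon)=O(\varepsilon)$, and so $|s_{i+1}|<2$ as well. Hence $i\ne N$, which forces $|\theta_i|=1$.

By symmetry, let $\theta_i=1$. Then (3.8) gives $s_i=1+O(\varepsilon)$, so $w_i\ge\frac1{32}$. Moving $x_i$ decreases $\theta_i$ and changes $f$ at the rate $\varepsilon p_{i+1}$. Thus $\varepsilon p_{i+1}\ge-\|\zeta\|$. Lemma 3.2(ii) now gives
$$\tfrac12a_iw_i\le p_i+2\|\zeta\|\le2\delta c,\qquad\text{so}\qquad a_i\le128\,\delta c.$$
For $k<i$, the same lemma gives $a_k|w_k|\le2(|p_k|+|p_{k+1}|)$. By (3.8) and (3.14),
$$c^2-a_i^2=\sum_{k<i}(a_k^2-a_{k+1}^2)\le2\sum_{k<i}a_k^2w_k^2\le32\,\delta^2c^2.$$
Together these give $1\le(128^2+32)\delta^2$, which is false. So $\|\zeta\|>\varepsilon c/200$, and $\varepsilon$ is an absolute constant. $\blacksquare$

**Theorem 3.3.** *For a modulus $\omega$, the following are equivalent.*

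*(i) $\beta(\omega)=0$.*

*(ii) Estimate (1.1), with norm limits, holds in every Hilbert space under (A1)–(A3).*

*(iii) It holds for all unconstrained, strongly concave problems with $H=\ell_2$ and $m=1$ that satisfy (A1) and (A2).*

*Moreover, for $0<\beta(\omega)\le1$, the error $5L\beta(\omega)$ in Theorem 3.1(i) is optimal in $\ell_2$ up to an absolute factor.*

**Proof.** Theorem 3.1 shows that (i) implies (ii), and (ii) clearly implies (iii).

If $\beta(\omega)>0$, apply Theorem 3.2 with $c=\min\{c_0,\beta(\omega)/(2C)\}$. By (a), condition (A1) holds for $\omega$. Condition (A2) holds at $0$ because the maximizer lies within $C$ of $x_0$, and $L$ can be taken to be an absolute constant. By (b), $0\in\widehat\partial V(0)$. By (c), all subgradients $\zeta$ and all their norm limits stay at distance at least $c/C$ from $0$. This refutes (iii) and proves the last claim. $\blacksquare$

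## 4 Necessary optimality conditions for minimax problems

### 4.1 Optimality conditions for Lipschitz data

**Theorem 4.1.** *Let $X\subseteq\mathbb R^n$ be closed, and let $\bar x$ be a local minimizer of $V$ on $X$. Assume (A1) with $\beta(\omega)=0$, and (A2).*

*(i) If $\bar x\in\operatorname{int}X$, then for each $\lambda\in\Sigma(\bar x)$ there is $\bar y\in\mathcal S(\bar x)$ with $0\in\partial\mathcal L(\bar x,\bar y,\lambda)$.*

*(ii) If (A3) holds and $V$ is Lipschitz near $\bar x$, then $0\in\partial\mathcal L(\bar x,\bar y,\lambda)+\mathcal N_X(\bar x)\times\{0\}$ for some $\bar y\in\mathcal S(\bar x)$ and $\lambda\in\Sigma(\bar x)$, where $\mathcal N_X$ is the limiting normal cone.*

**Proof.** In case (i) we have $0\in\widehat\partial V(\bar x)$. In case (ii) we have $0\in\partial V(\bar x)+\mathcal N_X(\bar x)$ by [14, Theorem 8.15]. Apply Theorem 3.1. $\blacksquare$

### 4.2 A sharp lower bound for smooth minimax problems

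Let $\mathcal K_\kappa$ be the class of all $C^2$ functions $f$ on $\mathbb R^n\times\mathbb R^m$, for any $n$ and $m$, such that
$$I\preceq-\nabla^2_{yy}f\preceq\kappa I,\qquad\|\nabla_xf\|\le1\text{ on }\mathbb B\times\mathbb B,\qquad V\ge V(0)=f(0,0).$$
For these functions, [8, Theorem 4.3] gives $\nabla_xf(0,0)=0$. We ask on how large a ball this stationarity persists up to an error $\sigma$, if the point $(x,y)$ may be moved.

**Theorem 4.2.** *There are absolute constants $C_1,\sigma_0>0$ such that the following holds. Let $0<\sigma\le\sigma_0$, $\kappa\ge1/\sigma$ and $T=\sigma^{-2}\log^2\kappa$.*

*(i) For every $f\in\mathcal K_\kappa$ there are $x,y$ of norm at most $\sigma$, and $R\ge e^{-C_1T}$, such that $x$ is $(\sigma,R)$-stationary for $f(\cdot,y)$.*

*(ii) There is $F\in\mathcal K_\kappa$, with $m=1$ and outer dimension at most $T$, such that no $F(\cdot,y)$ has a $(\sigma,R)$-stationary point for any $R\ge e^{-T/C_1}$.*

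**Proof.** (i) Let $P$ be the projection onto $\frac{\sigma^2}2\mathbb B$. Put $\varphi(x,y)=f(Px,y)$ and $Y=\sigma\mathbb B$. By Lemma 2.2(i), the maximizer of $\varphi(x,\cdot)$ over $\mathbb B$ lies in $Y$, so it is a global maximizer. Hence $\Phi=V\circ P$ and $D_t(\Phi,0)=0$.

Apply Proposition 3.1 with $L=\mu=1$, with $\sigma/2$ in place of $\sigma$, and with
$$t=\sigma^2/8,\qquad k=\lceil48^2T\rceil,\qquad\gamma=\sigma/(4\sqrt k).$$
Then $(1+\gamma)^{k/2}\ge e^{\sigma\sqrt k/16}\ge\kappa^3$ and $R=2^{-k}\sigma^3/16\ge e^{-C_1T}$.

Lemma 2.2(ii), with $r=\sqrt{2R/\kappa}$, bounds the numerator in (3.2) by $8\kappa R$. The right side of (3.2) is thus at most $(\sigma/2+4\kappa^{-2})R\le\sigma R$. Finally, $P$ is the identity on $\mathcal B_R(x)$.

(ii) In the definition of $f_n$, replace $\tau$ by a symmetric mollification, and call the result $\tilde f_n$. The mollified function is odd and 1-Lipschitz, with values in $[-1,1]$. So $\tilde f_n$ is $C^2$ on $\mathbb R^{n+1}\times\mathbb R$, and it still satisfies Lemma 3.3 and Theorem 3.2(b). For a fine enough mollification it also satisfies (3.11).

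Enlarge $C$ so that it bounds the constants in Lemma 3.3, and put
$$C_2=4(C+2),\qquad c=\tfrac12CC_2\sigma,\qquad n+1=\Big\lfloor\Big(\frac{\log\kappa}{2Cc}\Big)^2\Big\rfloor,\qquad F(x,y)=4\tilde f_n(x/C_2,y).$$
For small $\sigma_0$ we have $c\le c_0$, and $n+1$ lies between a fixed multiple of $T$ and $T$. By (3.12), $1\le-F_{yy}\le8\sqrt\kappa\le\kappa$. The choice of $C_2$ gives the gradient bound, so $F\in\mathcal K_\kappa$.

Apply Lemma 2.1 to the function $f(\cdot,y)$ of Theorem 3.2. Then use (3.11) and project onto the first $n+1$ coordinates. For all $x$, $y$ and $R>0$, this gives
$$\inf_{z\in\mathcal B_R(x)}F(z,y)\le F(x,y)-2\sigma R+O(\varepsilon^{2n}).$$
Since $T\ge\sigma^{-2}$, the last term is smaller than $\sigma R$ whenever $R\ge e^{-T/C_1}$, provided that $C_1$ is large and $\sigma_0$ is small. $\blacksquare$

So even for smooth, strongly concave problems, no dimension-free radius is polynomial in $1/\kappa$ or in $\sigma$, unless further derivatives in $x$ are controlled.

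## 5 Concluding remarks

Under restricted sup-compactness and bounded multipliers, the single-solution estimate for concave programs needs neither differentiability in the parameter nor Lipschitz gradients in the decision variable. Its exact dimension-free limit is $\beta(\omega)=0$. The square root comes from the parallelogram law in the upper estimate, and from the orthogonality of the coordinates in the example.

The example uses a new coordinate at every scale. For that reason it does not determine the exact threshold in a fixed space $\mathbb R^n$, where we have proved only that $\beta(\omega)=0$ is sufficient.
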